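\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}

\title{Sharp Sparse Preconditioning of Radial Kernels in Subpolynomial Dimension, with Mat\'ern Regression at Almost the Cost of Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares the cost of solving a kernel ridge regression system $(K+\beta I)\alpha=y$ with the cost of multiplying by $K$. The kernel is any fixed mixture of Gaussians, the $n$ points are arbitrary, their dimension is $d=n^{o(1)}$, and $1/\beta$ is at most polynomial in $n$. If every $m\times m$ principal submatrix of $K$ can be applied in $Tm/n$ operations, a randomized algorithm reaches relative error $\epsilon$ in $T\beta^{-\gamma/2}n^{o(1)}\log(1/\epsilon)$ exact arithmetic operations, where $\gamma\in[0,1]$ is an explicit index of the kernel. The index is zero for Mat\'ern kernels of every smoothness, so for them solving costs almost the same as multiplying. Without fast multiplication, Mat\'ern systems are solved in $n^2(d\log(n/\beta))^{\Oh(1)}\log(1/\epsilon)$ operations. For every kernel, in dimension $n^\eta$ with any $\eta>0$ and along a sequence of ridge parameters, the index is optimal in two senses. No sparse factored preconditioner has a smaller exponent in its average condition number, and a solver with a smaller exponent would improve on the conjugate gradient bound for general sparse systems.
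\end{abstract}

\section{Introduction}
Given points $x_1,\dots,x_n\in\R^d$, labels $y\in\R^n$, a kernel $k$ and a ridge parameter $\beta>0$, Kernel Ridge Regression (KRR) predicts with $f(x)=\sum_j\alpha_jk(x_j,x)$, where
\begin{equation}\label{eq:krr}
(K+\beta I)\alpha=y,\qquad K_{ij}=k(x_i,x_j).
\end{equation}
An iterative solver for Eq.~\ref{eq:krr} needs a fast matrix-vector multiplication (MVM) to make each iteration cheap, and a preconditioner to keep the iterations few. Shabat, Choshen, Ben Or and Carmel \cite{shabat} obtained both by building a Nystr\"om preconditioner from submatrices of $K$, so that a single MVM routine applies the kernel and the preconditioner. The rank that they show to be sufficient is exponential in $d$. In high dimension the numerical rank can indeed be of order $n$, and then no low rank preconditioner helps.

This leaves a basic question. For which kernels does fast multiplication by $K$ and its submatrices give a fast solver on \emph{every} high dimensional dataset? We answer it for radial kernels, up to the complexity of general sparse linear systems. Write the kernel as a mixture of Gaussians, and regard the ridge as a component of width zero. The difficulty is governed by the largest factor by which the weight of the components narrower than a given width can drop when that width shrinks by a factor $n^{o(1)}$.

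\subsection{Related work}
Low rank preconditioners are studied in \cite{avron,falkon,shabat,diaz}, and their cost grows with the effective dimension $d_\beta=\tr\,K(K+\beta I)^{-1}$. Up to logarithms, the multilevel method of \cite{dmy} takes $n^2+d_\beta^{\,\omega}$ operations, where $\omega$ is the matrix multiplication exponent (see \cite{openai} for $\omega\le 9/4$). Accelerated coordinate descent \cite{leesidford} takes $n^2\beta^{-1/2}$ operations, and plain conjugate gradient (CG) takes $\sqrt{n/\beta}$ multiplications. For small $\beta$ and $d_\beta\approx n$, none of these bounds is close to the cost of one multiplication.

In low dimension, multiscale methods give nearly linear solvers for Mat\'ern type kernels. Examples are sparse Cholesky factorization \cite{sso} and samplets \cite{samplets,avesani}. Their guarantees assume evenly distributed points, and their constants are not controlled polynomially in $d$.

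Alman, Chu, Schild and Song \cite{acss} relate solving to multiplying for the graph \emph{Laplacians} of slowly varying kernels. Their proof uses graph sparsification, which is not available for $K+\beta I$. Conditional quadratic lower bounds for KRR appear in \cite{bis}. They do not address datasets on which multiplication is fast. Kyng and Zhang \cite{kyngzhang} introduced the approach of proving a structured family of systems hard by reducing general sparse systems to it.

Several of our ingredients are known. Vanishing moments on a cluster tree come from \cite{samplets}, and recursive skeletons from \cite{mr}. Compatible local polynomials are the basis of Whitney extension \cite{fk}, and stable splittings are the basis of subspace correction \cite{xu}. The inner solver combines recursive Nystr\"om sampling \cite{muscomusco,falkon,dmy} with recursive Chebyshev iteration \cite{st}. The lower bounds use the flat limit of a kernel, as do \cite{mw,bu}. An inequality of Vyb\'iral \cite{vybiral} replaces the volume arguments that would lose a factor exponential in $d$.

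\subsection{Contributions}
The main construction is a sparse frame: a matrix $F$ with almost $n$ columns, each supported on few points, such that $FF^T$ approximates $(K+\beta I)^{-1}$ in an average sense (Theorem \ref{th:frame}). It is built from interpolative decompositions of monomials and uses no entry of $K$. No assumption is made on the diameter, separation or distribution of the points.

Let $d=n^{o(1)}$ and $\beta\ge n^{-\Oh(1)}$, and suppose that $K$ and its submatrices have an MVM of cost $T$ (Definition \ref{def:mvm}). For every fixed mixture of Gaussians, the frame gives a randomized solver of cost $T\beta^{-\gamma/2}n^{o(1)}\log(1/\epsilon)$ (Corollary \ref{cor:index}). For all Mat\'ern kernels, including the common choices $\nu=3/2$ and $\nu=5/2$, the cost is $Tn^{o(1)}\log(1/\epsilon)$ (Corollary \ref{cor:matern}). With no fast MVM at all, Mat\'ern systems are solved within a factor $(d\log(n/\beta))^{\Oh(1)}\log(1/\epsilon)$ of the time needed to write $K$ down (Theorem \ref{th:dense}).

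Theorem \ref{th:lower} and Remark \ref{rem:sharp} give matching lower bounds for every such kernel, in dimension $n^\eta$ and along a sequence of values of $\beta$. The bound for sparse factored preconditioners is unconditional. The bound for general algorithms is a reduction from sparse linear systems. All results count exact arithmetic operations. The constants are large, and no numerical experiments are reported.

\section{Preliminaries}
\subsection{Notation}
Throughout, $n\ge2$, $0<\beta\le1$ and $A=K+\beta I$. Inequalities between symmetric matrices refer to the semidefinite order, $\circ$ is the entrywise product, and $\norm{v}_A^2=v^TAv$. For $0<\epsilon\le1/2$, an \emph{$\epsilon$-solution} is a vector $\alpha$ with $\norm{\alpha-A^{-1}y}_A\le\epsilon\norm{A^{-1}y}_A$. The \emph{average condition number} of a positive definite preconditioner $P\approx A^{-1}$ is
\[
\bar\kappa(P)=\frac{\tr(PA)}{n\,\lambda_{\min}(PA)}.
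\]
It never exceeds the usual condition number. Arithmetic, square roots, rounding and random draws have unit cost. A few scalars that are defined by one dimensional integrals of the kernel, and do not depend on the data, are regarded as given.

\subsection{Radial kernels}
By Schoenberg's theorem \cite{schoenberg}, a continuous radial kernel that is positive definite in all dimensions, equals $1$ on the diagonal and vanishes at infinity has the form
\begin{equation}\label{eq:mix}
k(x,x')=\int e^{-t\norm{x-x'}^2}d\mu(t)
\end{equation}
for a probability measure $\mu$ on $(0,\infty)$. All kernels below have this form. We write $G_t$ for the matrix with entries $e^{-t\norm{x_i-x_j}^2}$, so that $K=\int G_t\,d\mu(t)$.

\begin{definition}\label{def:index}
Let $w(t)=\beta+\mu([t,\infty))$. The \emph{drop} over a ratio $\rho\ge1$ and the \emph{index} of the kernel are
\[
J(\rho)=J_\beta(\rho)=\sup_{t>0}\frac{w(t)}{w(\rho t)},\qquad
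\gamma=\lim_{\eta\downarrow0}\ \limsup_{\beta\downarrow0}\frac{\log J_\beta(\beta^{-\eta})}{\log(1/\beta)}.
\]
The kernel has \emph{finite order} $\nu$ if $\mu([t,\infty))\le C_0\rho^\nu\mu([\rho t,\infty))$ for some $C_0$ and all $t>0$, $\rho\ge1$.
\end{definition}
The drop is nondecreasing in $\rho$, lies in $[1,1+1/\beta]$, and is unchanged by a change of bandwidth.

\begin{rem}
Finite order gives $J(\rho)\le C_0\rho^\nu$, and hence $\gamma=0$. The Mat\'ern kernel of smoothness $\nu$ has $d\mu\propto t^{-1-\nu}e^{-1/(4t)}dt$ at unit bandwidth. Its tail is comparable to $\min(1,t^{-\nu})$, so it has order $\nu$. If all moments of $\mu$ are finite, as for the Gaussian and rational quadratic kernels, then $w(\beta^{-\eta}t)\le2\beta$ for fixed $t$ and small $\beta$, and hence $\gamma=1$.
\end{rem}

\subsection{Interpolative decomposition and matrix inequalities}
\begin{lemma}[\cite{gu,cheng}]\label{lem:id}
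Among $m$ vectors in $\R^D$ one can select at most $D$, called the skeleton, such that each of the $m$ vectors is a combination of them with coefficients in $[-2,2]$. This takes $m(2D\log 2m)^{\Oh(1)}$ operations.
\end{lemma}
\begin{lemma}[\cite{vybiral}]\label{lem:vybiral}
If a real $m\times m$ matrix $G\ge0$ has unit diagonal, then $G\circ G\ge\frac1m\mathbf{1}\mathbf{1}^T$.
\end{lemma}
\begin{lemma}[\cite{tropp}]\label{lem:chernoff}
Let $V_i$ be independent random $m\times m$ matrices with $0\le V_i\le bI$ and $\sum_i\E V_i\ge\lambda I$. Then $\sum_iV_i\ge\frac\lambda2I$ with probability at least $1-me^{-\lambda/(8b)}$.
\end{lemma}
We also use a standard property of preconditioned Chebyshev iteration \cite{st}. If $\frac12H^{-1}\le P\le2\kappa H^{-1}$, then $\Oh(\sqrt\kappa\log(1/\eta))$ steps, each applying $H$ and $P$ once, apply a fixed symmetric matrix lying between $(1-\eta)H^{-1}$ and $(1+\eta)H^{-1}$.

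\subsection{Fast matrix-vector multiplication}
As in \cite{shabat}, the MVM routine is a black box that may be called on subsets of the data.
\begin{definition}\label{def:mvm}
Fix $\vartheta\in(1/2,1]$. A matrix of order $n$ has an \emph{MVM of cost} $T\ge n$ if each of its $m\times m$ principal submatrices can be applied to a vector in $T(m/n)^\vartheta$ operations.
\end{definition}
A routine whose cost is linear or superlinear in the number of points satisfies this with $\vartheta=1$.

\section{Description of the algorithm}
The algorithm has two stages:
\begin{itemize}
\item The setup stage builds a sparse matrix $F$ whose columns have $A$-norm at most $1$, and for which $(FF^T)^{-1}\le MA$ with a controlled $M$.
\item The iterative stage runs CG with the preconditioner
\begin{equation}\label{eq:prec}
FH^{-1}F^T=\big(A+(FF^T)^{-1}\big)^{-1},\qquad H=I+F^TAF.
\end{equation}
Since $F$ is sparse, a small submatrix of $H$ involves only a small submatrix of $K$. This allows $H$ to be inverted by a recursive Nystr\"om preconditioner that uses the fast MVM at every level.
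\end{itemize}

\paragraph{Scales.} Choose a degree $p\ge0$ and a depth $L\ge1$. Let $\phi(x)\in\R^D$ list the $D=\binom{d+p}{p}$ monomials of degree at most $p$. Put
\[
e(s)=\int\min\{1,(ts^2)^{p+1}\}\,d\mu(t),\qquad R=(1+1/\beta)^{\frac1{L+1}},\qquad \sigma_\ell=(1+\beta)R^{-\ell}.
\]
The function $e$ increases continuously from $0$ to $1$, so there are scales $s_1>\dots>s_L$ with $\beta+e(s_\ell)=\sigma_\ell$. Note that $\sigma_L=R\beta$. From now on, $\poly$ denotes a quantity bounded by $C(dL\log(2n/\beta))^C$, where $C$ depends only on $p$ and $\vartheta$.

\paragraph{A random forest of overlapping cells.} Let $\delta=1/(2dL)$, and draw independent uniform shifts $u_1,\dots,u_L\in[0,1)^d$. A \emph{node} of depth $\ell$ is a tuple $Z=(c_1,\dots,c_\ell)$ with $c_j\in s_j(\mathbb Z^d+u_j)$, for which the set
\[
X_Z=\{i:\ \norm{x_i-c_j}_\infty\le(\tfrac12+\delta)s_j\ \text{ for all } j\le\ell\}
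\]
is nonempty. Its parent is $(c_1,\dots,c_{\ell-1})$, and the nodes of depth $1$ are roots. The children of a node $Z$ of depth $L$ are the \emph{leaves} $(Z,i)$, $i\in X_Z$. A point may have several leaves. The total number $n_0$ of leaves satisfies
\begin{equation}\label{eq:leaves}
\E\,n_0=n(1+2\delta)^{dL}\le3n.
\end{equation}
Let $n_Z$ be the number of leaves below $Z$, with $n_Z=1$ for a leaf. Then $n_Z\ge|X_Z|$ for every node.

For a vector $a$ indexed by the leaves, $\Pi a\in\R^n$ adds up the entries that belong to the same point. The moments of $a$ at a node $Z$ of depth $\ell=\ell(Z)$ are
\[
m_Z(a)=\sum_{(Z',i)\text{ below }Z}a_{(Z',i)}\,\phi\big((x_i-c_\ell)/s_\ell\big).
\]
We use two quadratic forms, with sums over all nodes:
\[
\cE(a)=\beta\norm a^2+\sum_Z\sigma_{\ell(Z)}\norm{m_Z(a)}^2,\qquad
\cW(a)=\beta\norm a^2+\sum_Z\frac{\sigma_{\ell(Z)}}{n_Z}\norm{m_Z(a)}^2.
\]
The form $\cE_Z$ keeps only the terms of $\cE$ that come from $Z$ and its descendants.

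\begin{algorithm}[ht]
\caption{\textsf{BuildFrame}: Builds a sparse frame by interpolative decompositions}
\label{alg:frame}
\begin{algorithmic}[1]
\State \textbf{Input:} the points, $\beta$, $p$ and the scales $s_1,\dots,s_L$.
\State Draw the forest. For each leaf $Z$, let $B_Z$ consist of its indicator vector divided by $\sqrt\beta$.
\For{each node $Z$, from depth $L$ up to depth $1$}
\State Let $C_Z$ be the union of the sets $B_{Z'}$ over the children $Z'$ of $Z$.
\State Find a skeleton $I_Z\subseteq C_Z$ with $m_Z(b)=\sum_{b'\in I_Z}\lambda_{bb'}m_Z(b')$ for $b\in C_Z$ (Lemma \ref{lem:id}).
\State For $b\in C_Z\setminus I_Z$, set $\psi_b=b-\sum_{b'\in I_Z}\lambda_{bb'}b'$.
\State Let $B_Z$ be an $\cE_Z$-orthonormal basis of the span of $I_Z$.
\State If $Z$ is a root, set $\psi_b=b$ for $b\in B_Z$.
\EndFor
\State Let $F_0$ have the columns $\Pi\psi_b$, where the column of $b\in B_Z$ is repeated $n_Z$ times.
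\State \textbf{Output:} $\lceil16\ln(100n)\rceil$ independent copies of $F_0$ side by side, divided by the upper bound on $\norm{\Pi\psi_b}_A$ from Lemma \ref{lem:expand}. Call this matrix $F$.
\end{algorithmic}
\end{algorithm}

\paragraph{The inner solver.} Let $N$ be the order of $H$ and $S_0=\{1,\dots,N\}$. Obtain $S_{i+1}$ by keeping each element of $S_i$ independently with probability $q$. Let $H_i$ be the principal submatrix on $S_i$, and split it into blocks, with block $1$ for $S_{i+1}$ and block $2$ for the rest. Algorithm \ref{alg:inner} applies an approximate inverse $Y_i$ of $H_i$. The parameters $q$ and $k_0$ are fixed in Lemma \ref{lem:inner}.

\begin{algorithm}[ht]
\caption{\textsf{ApplyInverse}: Applies $Y_i\approx H_i^{-1}$ to a vector $b$}
\label{alg:inner}
\begin{algorithmic}[1]
\State If $S_i$ is empty, return the empty vector.
\State Return the result of $k_0$ Chebyshev steps for $H_iz=b$, with the preconditioner $r\mapsto z$ given by
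\Statex \qquad $z_1\leftarrow Y_{i+1}r_1,\qquad z_2\leftarrow r_2-(H_i)_{21}z_1,\qquad z_1\leftarrow z_1-Y_{i+1}(H_i)_{12}z_2$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsf{Solve}: Solves Eq.~\ref{eq:krr}}
\label{alg:solve}
\begin{algorithmic}[1]
\State Build $F$ by Algorithm \ref{alg:frame}, and draw the sets $S_i$.
\State Run CG on $A\alpha=y$ with the preconditioner $FY_0F^T$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
This section first bounds the quality of the frame (Theorem \ref{th:frame}), then the running time (Theorem \ref{th:main}), and finally proves the lower bounds (Theorem \ref{th:lower}).

The first lemma shows that a vector with small moments has a small $A$-norm.
\begin{lemma}\label{lem:upper}
(i) If $a$ has at most $m$ nonzero entries, then $\norm{\Pi a}_A^2\le mR\,\cE(a)\,\poly$.

(ii) If the columns of $W$ are $\cW$-orthonormal, then $\tr(W^T\Pi^TA\Pi W)\le n_0R\,\poly$.
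\end{lemma}
\begin{proof}
Draw $t\sim\mu$ and then $\xi\sim\mathcal N(0,2tI)$, and let $\Phi(x)=e^{\ii\xi\cdot x}$. Expectations in this proof are over $(t,\xi)$. Then $\alpha^TK\alpha=\E|\sum_i\alpha_i\Phi(x_i)|^2$. For a node $Z$ of depth $\ell$, let $P_Z$ be the degree $p$ Taylor polynomial of $\Phi$ at $c_\ell$ if $ts_\ell^2\le1$, and let $P_Z=0$ otherwise. The Taylor remainder is at most $|\xi\cdot(x-c_\ell)|^{p+1}$, and given $t$, the variable $\xi\cdot(x-c_\ell)$ is normal with variance $2t\norm{x-c_\ell}^2$. Hence
\begin{equation}\label{eq:taylor}
\E|\Phi(x)-P_Z(x)|^2\le C_pd^{p+1}e(s_\ell)\le\sigma_\ell\,\poly\qquad\text{if }\norm{x-c_\ell}_\infty\le3s_\ell.
\end{equation}

Let $Z^-$ be the parent of $Z$, with $P_{Z^-}=0$ for a root, and write
\[
P_Z(x)-P_{Z^-}(x)=\theta_Z\cdot\phi\big((x-c_\ell)/s_\ell\big).
\]
Since $X_Z$ is nonempty, the cube $\norm{x-c_\ell}_\infty\le s_\ell$ lies in the cube $\norm{x-c_{\ell-1}}_\infty\le3s_{\ell-1}$. So on the former cube the left side has second moment at most $\sigma_{\ell-1}\poly$. For a root, use $\E|\Phi|^2=1\le\sigma_0$ instead. A monomial involves at most $p$ variables. After the other variables are set to zero, its coefficient is a combination of values on the cube, with total weight bounded in terms of $p$. Therefore $\E\norm{\theta_Z}^2\le R\sigma_\ell\,\poly$.

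For a leaf $v=(Z,i)$ put $\theta_v=\Phi(x_i)-P_Z(x_i)$. By Eq.~\ref{eq:taylor}, $\E|\theta_v|^2\le R\beta\,\poly$. Telescoping along the path from each leaf to its root gives
\begin{equation}\label{eq:tele}
\sum_i(\Pi a)_i\Phi(x_i)=\sum_Z\theta_Z\cdot m_Z(a)+\sum_v\theta_va_v .
\end{equation}
In (i), at most $m(L+1)$ terms on the right are nonzero. The claim follows from the Cauchy--Schwarz inequality and $\norm{\Pi a}^2\le m\norm a^2$.

For (ii), apply Bessel's inequality to the real and imaginary parts of Eq.~\ref{eq:tele}. Its squared modulus, summed over the columns $a$ of $W$, is at most
\[
\sum_Z\frac{n_Z\norm{\theta_Z}^2}{\sigma_{\ell(Z)}}+\sum_v\frac{|\theta_v|^2}{\beta}.
\]
The numbers $n_Z$ at each depth add up to $n_0$, so the expectation is at most $n_0R\,\poly$. The ridge contributes $\beta\norm{\Pi W}_F^2\le\beta\norm W^2\norm{\Pi}_F^2\le n_0$.
\end{proof}

The next lemma is the converse estimate, and it is where an exponential dependence on $d$ is avoided. Define
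\begin{equation}\label{eq:Lambda}
r=\lceil\log_2(4nL/\beta)\rceil,\quad b_0=\sqrt d\,(p+r/\delta),\quad Q=2(b_0Lr)^2,\quad
\Lambda=\sup_{s>0}\frac{\beta+e(s)}{w(Q/s^2)}.
\end{equation}
Then $Q=\poly$ and $\Lambda\ge1$.

\begin{lemma}\label{lem:lift}
For every $\alpha\in\R^n$ there is a vector $a$, depending on the shifts, such that $\Pi a=\alpha$ and $\E\,\cW(a)\le6DL\Lambda\norm\alpha_A^2$.
\end{lemma}
\begin{proof}
Let $\chi_1$ be the indicator of $[-\frac12,\frac12]$ convolved $r$ times with the uniform density on $[-\delta/r,\delta/r]$. Let $\chi$ be the product of $\chi_1$ over the $d$ coordinates. Then $\chi\ge0$, its integer translates add up to $1$, and it is supported in $[-\frac12-\delta,\frac12+\delta]^d$. Set
\[
a_{(Z,i)}=\alpha_i\prod_{j=1}^L\chi\big((x_i-c_j)/s_j\big).
\]
Clearly $\Pi a=\alpha$ and $\norm a\le\norm\alpha$.

Fix a depth $\ell$ and a monomial $\phi_0$ from the list $\phi$. Let $g_j=\chi$ for $j<\ell$ and $g_\ell=\phi_0\chi$. Summing over the deeper centers shows that the corresponding coordinate of $m_Z(a)$ is $\mathbf 1^Tv_Z$, where
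\[
(v_Z)_i=\alpha_i\prod_{j\le\ell}g_j\big((x_i-c_j)/s_j\big).
\]
The vector $v_Z$ has at most $n_Z$ nonzero entries. Let $A_\ell=\beta I+\int_{t\ge Q/s_\ell^2}G_t\,d\mu(t)$. Since $G_t=G_{t/2}\circ G_{t/2}$ and $I=I\circ I$, Lemma \ref{lem:vybiral} on the support of $v_Z$ gives
\begin{equation}\label{eq:vyb}
w(Q/s_\ell^2)\,\frac{(\mathbf 1^Tv_Z)^2}{n_Z}\le v_Z^TA_\ell v_Z.
\end{equation}

Sum the right side over the nodes of depth $\ell$ and average over the independent shifts. The result is $\alpha^T(A_\ell\circ\Omega)\alpha$, where
\[
\Omega_{ii'}=\prod_{j\le\ell}\int g_j(x_i/s_j-u)\,g_j(x_{i'}/s_j-u)\,du=\int e^{\ii\zeta\cdot(x_i-x_{i'})}d\pi(\zeta).
\]
Here $\pi$ is the convolution of the measures $\pi_j=(2\pi)^{-d}|\hat g_j|^2d\zeta$, dilated by $1/s_j$. Each $\pi_j$ has mass $\norm{g_j}_{L^2}^2\le1$.

The derivative of the uniform density above has total variation $r/\delta$, so $\norm{\chi_1^{(m)}}_{L^2}\le(r/\delta)^m$ for $m\le r$. By the Leibniz rule, the $r$th derivative of $g_j$ in any one coordinate has $L^2$ norm at most $(p+r/\delta)^r$. Plancherel's identity and $\norm\zeta^{2r}\le d^{r-1}\sum_m\zeta_m^{2r}$ now give $\int\norm\zeta^{2r}d\pi_j\le b_0^{2r}$. By Markov's inequality and a union bound,
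\begin{equation}\label{eq:tail}
\pi\{\norm\zeta>2b_0L/s_\ell\}\le L4^{-r}.
\end{equation}

Let $\hat\alpha(\xi)=\sum_i\alpha_ie^{\ii\xi\cdot x_i}$, so that $|\hat\alpha|^2\le n\norm\alpha^2$. With $\xi\sim\mathcal N(0,2tI)$,
\[
\alpha^T(G_t\circ\Omega)\alpha=\int\E|\hat\alpha(\xi+\zeta)|^2d\pi(\zeta).
\]
If $t\ge Q/s_\ell^2$ and $\norm\zeta\le2b_0L/s_\ell$, then $h=\norm\zeta/\sqrt{2t}\le1/r$. The density of $\mathcal N(\zeta,2tI)$ relative to $\mathcal N(0,2tI)$, evaluated at $\xi+\zeta$, equals $\exp(hz+h^2/2)$ with $z$ standard normal. This is less than $5$ unless $z>r$, an event of probability at most $e^{-r^2/2}\le4^{-r}$. Together with Eq.~\ref{eq:tail}, this gives
\[
G_t\circ\Omega\le5G_t+(L+1)4^{-r}nI\le5G_t+\beta I.
\]
Also $I\circ\Omega\le I$, so $A_\ell\circ\Omega\le5A$.

Finally, $\sigma_\ell\le\Lambda\,w(Q/s_\ell^2)$. By Eq.~\ref{eq:vyb}, each of the $DL$ pairs $(\ell,\phi_0)$ contributes at most $5\Lambda\norm\alpha_A^2$ to $\E\,\cW(a)$. The term $\beta\norm a^2$ contributes at most $\norm\alpha_A^2$.
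\end{proof}

The following lemma turns the two estimates into properties of the matrix $F_0$.
\begin{lemma}\label{lem:expand}
The matrix $F_0$ has at most $D(L+1)n_0$ columns. Each has at most $2D^L$ nonzero entries and squared $A$-norm at most $D^LR\,\poly$. For every $a$ there is a $z$ with $F_0z=\Pi a$ and $\norm z^2\le(L+1)(2D)^{2L}\cW(a)$.
\end{lemma}
\begin{proof}
The number of columns follows from $|B_Z|\le D$. Give the leaves depth $L+1$. By induction, the vectors of a set $B_Z$ at depth $\ell$ are supported on a common set of at most $D^{L+1-\ell}$ leaves. This gives the sparsity.

A vector $\psi_b$ with $b\in C_Z\setminus I_Z$ has zero moments at $Z$. It also has zero moments at the ancestors of $Z$, because polynomials of degree at most $p$ are preserved by shifts and dilations. The set $C_Z$ is orthonormal for the form $\cE_Z-\sigma_\ell\norm{m_Z(\cdot)}^2$. Hence $\cE(\psi_b)\le1+4D$. The vectors kept at the roots have $\cE(\psi_b)=1$. Lemma \ref{lem:upper}(i) now bounds the $A$-norms.

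Next we define coefficients $y_Z=(y_b)_{b\in B_Z}$ from the bottom up. They are chosen so that the restriction of $a$ to the leaves below $Z$ equals $\sum_{b\in B_Z}y_bb$, plus the terms $y_b\psi_b$ for all $b$ dropped from a skeleton at $Z$ or below. At a leaf, $y_Z=\sqrt\beta\,a_Z$. At a node, with $\lambda_{bb'}$ the identity on the skeleton,
\[
\sum_{b\in C_Z}y_bb=\sum_{b\in C_Z\setminus I_Z}y_b\psi_b+\sum_{b'\in I_Z}y'_{b'}b',\qquad y'_{b'}=\sum_{b\in C_Z}\lambda_{bb'}y_b.
\]
Let $y_Z$ be the coordinates of $\sum_{b'} y'_{b'}b'$ in the basis $B_Z$. This vector has the same moments at $Z$ as $a$, so $\norm{y_Z}^2=\norm{y'}^2+\sigma_\ell\norm{m_Z(a)}^2$. With sums over the children $Z'$ of $Z$,
\[
\norm{y'}^2\le4D\Big(\sum_{b\in C_Z}|y_b|\Big)^2\le4D^2\Big(\sum_{Z'}\norm{y_{Z'}}\Big)^2\le4D^2n_Z\sum_{Z'}\frac{\norm{y_{Z'}}^2}{n_{Z'}}.
\]
Divide by $n_Z$ and iterate. At every depth we obtain $\sum_Z\norm{y_Z}^2/n_Z\le(2D)^{2L}\cW(a)$. Since $a=\sum_by_b\psi_b$, it remains to give each of the $n_Z$ copies of $\Pi\psi_b$ the coefficient $y_b/n_Z$.
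\end{proof}

Lemma \ref{lem:lift} holds in expectation for each $\alpha$ separately. A few repetitions make it hold for all $\alpha$ at once.
\begin{lemma}\label{lem:amplify}
Let $P$ be a random positive definite matrix with $\E P^{-1}\le M_0A$. With probability at least $0.99$, the sum of $\lceil16\ln(100n)\rceil$ independent copies of $P$ is at least $(M_0A)^{-1}$.
\end{lemma}
\begin{proof}
Let $P'=M_0A^{1/2}PA^{1/2}$ and $V=(I+P'^{-1})^{-1}$. Then $0\le V\le I$ and $V\le P'$. Since inversion is operator convex, $\E V\ge(I+\E P'^{-1})^{-1}\ge\frac12I$. By Lemma \ref{lem:chernoff}, the copies of $V$ add up to at least $I$ with the stated probability.
\end{proof}

\begin{theorem}\label{th:frame}
For every kernel of the form of Eq.~\ref{eq:mix} and every dataset, the following holds with probability at least $0.98$. Algorithm \ref{alg:frame} takes $nD^L\poly$ operations and returns a matrix $F$ with at most $n\,\poly$ columns. Each column has at most $2D^L$ nonzero entries and $A$-norm at most $1$, and
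\[
(FF^T)^{-1}\le MA,\qquad M=(2D)^{3L}R\Lambda\,\poly .
\]
Moreover, $\Lambda\le2J(Q\beta^{-1/(p+1)})$. If the kernel has finite order $\nu<p+1$, then $\Lambda=\Oh(Q^\nu)$, with a constant depending on $C_0$, $\nu$ and $p$.
\end{theorem}
\begin{proof}
By Eq.~\ref{eq:leaves} and Markov's inequality, the forests have $n\,\poly$ leaves in total with probability $0.99$. They are built by listing the cells of each point and sorting. Processing a node takes $D^L\poly$ operations for each of its children. This gives the size and the running time.

We have $\alpha^T(F_0F_0^T)^{-1}\alpha=\min\{\norm z^2:F_0z=\alpha\}$. So Lemmas \ref{lem:lift} and \ref{lem:expand} give $\E(F_0F_0^T)^{-1}\le(2D)^{2L}\Lambda\,\poly\cdot A$. Apply Lemma \ref{lem:amplify}. The final scaling of the columns costs another factor $D^LR\,\poly$.

To bound $\Lambda$, split the integral that defines $e(s)$ at $t_0=\beta^{1/(p+1)}/s^2$. This gives $\beta+e(s)\le2w(t_0)$, which is the first bound. For a kernel of finite order,
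\[
e(s)\le\sum_{i\ge0}2^{-i(p+1)}\mu\big([2^{-i-1}s^{-2},\infty)\big)\le C_0\,w(Q/s^2)\sum_{i\ge0}2^{-i(p+1)}(2^{i+1}Q)^\nu ,
\]
and the series converges.
\end{proof}

\subsection{Convergence Rate and Running Time}
The matrix $H$ in Eq.~\ref{eq:prec} can have large eigenvalues, but its diagonal is bounded. The next lemma shows that this is enough.
\begin{lemma}\label{lem:inner}
Let $H\ge I$ have order $N\ge2$, diagonal entries at most $2$, and an MVM of cost $T_H$. For suitable $q$ and $k_0$, with probability at least $0.98$, Algorithm \ref{alg:inner} applies a symmetric matrix $Y_0$ with $\frac12H^{-1}\le Y_0\le2H^{-1}$ in $\Oh(T_H\log^CN)$ operations. Here $C$ depends only on $\vartheta$.
\end{lemma}
\begin{proof}
Let $q\le1/2$ and $\kappa=16q^{-1}\ln(200N^2)$. Condition on $S_i$, write $H_i$ as the Gram matrix of vectors $z_j\in\R^N$, and let $\Sigma=\sum_{j\in S_i}z_jz_j^T$. Consider the sum
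\[
\kappa I+q^{-1}\sum_{j\in S_{i+1}}z_jz_j^T,
\]
with $\kappa I$ cut into small deterministic pieces. After conjugation by $(\Sigma+\kappa I)^{-1/2}$, its mean is $I$ and its terms have norm at most $2/(q\kappa)$. By Lemma \ref{lem:chernoff}, it is at least $\frac12(\Sigma+\kappa I)$, except with probability $1/(200N)$. In that case $u^T\Sigma u\le\kappa\norm u^2$ for all $u$ orthogonal to $\{z_j:j\in S_{i+1}\}$. The Schur complement $\Delta$ of $H_{i+1}$ in $H_i$ is the Gram matrix of the projections of the other $z_j$ on this subspace, so $\Delta\le\kappa I$. Also $\Delta\ge I$, because $\Delta^{-1}$ is a block of $H_i^{-1}$. The expected number of nonempty sets $S_i$ is at most $2N$, so these bounds hold at all levels with probability $0.99$.

Block inversion gives
\[
H_i^{-1}=\begin{bmatrix}H_{i+1}^{-1}&0\\0&0\end{bmatrix}+E\Delta^{-1}E^T,\qquad E=\begin{bmatrix}-H_{i+1}^{-1}(H_i)_{12}\\ I\end{bmatrix}.
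\]
Replacing $\Delta$ by $I$ yields a Nystr\"om preconditioner that lies between $H_i^{-1}$ and $\kappa H_i^{-1}$. Algorithm \ref{alg:inner} also replaces $H_{i+1}^{-1}$ by $Y_{i+1}$. Suppose inductively that $\norm{Y_{i+1}-H_{i+1}^{-1}}\le\eta=1/(100N^3)$. Since $\norm{H_i}\le2N$, this changes the preconditioner by at most $17N^2\eta\le\frac12\lambda_{\min}(H_i^{-1})$ in norm. So $k_0=\Oh(q^{-1/2}\log^{3/2}N)$ Chebyshev steps give $(1-\eta)H_i^{-1}\le Y_i\le(1+\eta)H_i^{-1}$, which closes the induction.

One application of $Y_0$ makes $(2k_0)^i$ calls to $Y_i$. Its cost is therefore
\[
\Oh\Big(k_0T_H\sum_i(2k_0)^i(|S_i|/N)^\vartheta\Big).
\]
By Jensen's inequality, $\E(|S_i|/N)^\vartheta\le q^{i\vartheta}$. Since $\vartheta>1/2$, we can take $1/q$ polylogarithmic in $N$ with $2k_0q^\vartheta\le1/2$. The sum then has mean at most $2$, and Markov's inequality finishes the proof.
\end{proof}

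\begin{theorem}\label{th:main}
Let $K$ be the matrix of a kernel of the form of Eq.~\ref{eq:mix} on any $n$ points in $\R^d$, and suppose it has an MVM of cost $T$. For every $p\ge0$ and $L\ge1$, with probability at least $0.9$, Algorithm \ref{alg:solve} returns an $\epsilon$-solution in
\[
T\,(2D)^{3L}\sqrt{R\Lambda}\ \poly\cdot\log(1/\epsilon)
\]
operations.
\end{theorem}
\begin{proof}
By Theorem \ref{th:frame}, $H=I+F^TAF$ has order $N\le n\,\poly$ and diagonal entries at most $2$. A principal submatrix of order $m$ involves at most $2D^Lm$ points. So $H$ has an MVM of cost $TD^L\poly$, and Lemma \ref{lem:inner} applies. Eq.~\ref{eq:prec} follows from the identity $F(I+F^TAF)^{-1}=(I+FF^TA)^{-1}F$. Hence
\[
\frac{1}{2(1+M)}A^{-1}\le FY_0F^T\le2A^{-1},
\]
and CG needs $\Oh(\sqrt M\log(1/\epsilon))$ iterations.
\end{proof}

\begin{corollary}\label{cor:index}
For all $c,\eta>0$ there is an $\eta_0>0$ such that the following holds in Theorem \ref{th:main} for all large $n$, all $d\le n^{\eta_0}$ and all $\beta\ge n^{-c}$. For suitable $p$ and $L$, the columns of $F$ have at most $n^\eta$ nonzero entries, $\bar\kappa(FF^T)\le n^\eta J(n^\eta)$, and the solver takes
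\[
T\,n^\eta\sqrt{J(n^\eta)}\,\log(1/\epsilon)
\]
operations. For a fixed kernel, $d=n^{o(1)}$ and $\beta\ge n^{-c}$, these bounds become $\beta^{-\gamma}n^{o(1)}$ and $T\beta^{-\gamma/2}n^{o(1)}\log(1/\epsilon)$.
\end{corollary}
\begin{proof}
Take $p=L=\lceil2c/\eta\rceil$. Then $\beta^{-1/(p+1)}\le n^{\eta/2}$ and $R\le2n^{\eta/2}$. The factors $Q$ and $(2D)^{3L}\poly$ are at most $n^{\eta/4}$ once $\eta_0$ is small. Theorem \ref{th:frame} gives $\bar\kappa(FF^T)\le M\,\poly$, and Theorem \ref{th:main} gives the running time.

For the last sentence fix $\eta_1>0$. If $\beta\ge n^{-\eta_1}$, then $J(n^\eta)\le2n^{\eta_1}$. Otherwise $n^\eta\le\beta^{-\eta/\eta_1}$, and Definition \ref{def:index} gives $J(n^\eta)\le\beta^{-\gamma}n^{\eta_1}$ for small $\eta$ and large $n$. Now let $\eta_1\to0$.
\end{proof}

\begin{corollary}\label{cor:matern}
Fix a kernel of finite order, for example a Mat\'ern kernel of any smoothness. For every bandwidth, every $0<\beta\le1$ and every dataset with an MVM of cost $T$, an $\epsilon$-solution is found with probability at least $0.9$ in
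\[
T\,\big(d\log(2n/\beta)\big)^{\Oh(1)}\exp\Big(\Oh\big(\sqrt{\log(2d)\log(2/\beta)}\big)\Big)\log(1/\epsilon)
\]
operations. This is $Tn^{o(1)}\log(1/\epsilon)$ when $d=n^{o(1)}$ and $\beta\ge n^{-\Oh(1)}$.
\end{corollary}
\begin{proof}
Take $p=\lfloor\nu\rfloor$ and $L=\big\lceil\sqrt{\log(2/\beta)/\log(2d)}\,\big\rceil$ in Theorem \ref{th:main}, and use $D\le(d+1)^p$ and $\Lambda=\Oh(Q^\nu)$.
\end{proof}

\begin{rem}
Suppose that only the full matrix has a fast product, of cost $T_0\in[n,n^2]$, and that an entry costs $\Oh(d)$. A submatrix of order $m$ then costs $\Oh(\min(T_0,dm^2))=\Oh(T_0^{1-\vartheta/2}(dm^2)^{\vartheta/2})$. Letting $\vartheta\downarrow1/2$, the last bound of Corollary \ref{cor:matern} becomes $T_0^{3/4}n^{1/2+o(1)}\log(1/\epsilon)$. So in that regime, any truly subquadratic product gives a truly subquadratic solver.
\end{rem}

\begin{rem}
The MVM may be approximate, provided that it applies the submatrices of one symmetric matrix $\hat K$ with $\norm{\hat K-K}\le\epsilon\beta/4$. Then $\hat A=\hat K+\beta I$ lies between $(1\pm\epsilon/4)A$, so $F/2$ serves as a frame for $\hat A$, and $\hat A^{-1}y$ is an $\epsilon/3$-solution.
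\end{rem}

If $K$ is stored explicitly, the frame need not be sparse, and the overhead is only polynomial in $d$ and $\log(n/\beta)$.
\begin{theorem}\label{th:dense}
Fix a kernel of finite order. For every bandwidth, every dataset and every $0<\beta\le1$, given the points and the entries of $K$, an $\epsilon$-solution is found with probability at least $0.9$ in $n^2(d\log(2n/\beta))^{\Oh(1)}\log(1/\epsilon)$ operations.
\end{theorem}
\begin{proof}
Take $p=\lfloor\nu\rfloor$ and $L=\lceil\log_2(2/\beta)\rceil$, and let the constants depend on the kernel. Then $R\le2$ and $\Lambda=\poly$. We build a square matrix $W$ with $\cW$-orthonormal columns level by level, as in \cite{aos}. Start from $W=\beta^{-1/2}I$. Suppose that $W$ is block diagonal with respect to depth $\ell+1$, and transforms the terms of $\cW$ deeper than $\ell$ to the identity. Adding the terms of depth $\ell$ gives a block diagonal matrix, with one block for each node of that depth. Each block is the identity plus a positive semidefinite matrix of rank at most $D$. A QR factorization and a small Cholesky factorization give a congruence that reduces the block to the identity, and this congruence is again the identity plus rank at most $D$. Multiply $W$ by it. The final $W$ is a product of $L$ such factors, and is built and applied in $n_0\,\poly$ operations.

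Put $F_0=\Pi W$. Since $\norm{W^{-1}a}^2=\cW(a)$, Lemma \ref{lem:lift} gives $\E(F_0F_0^T)^{-1}\le\poly\cdot A$. Let $F$ consist of the copies in Lemma \ref{lem:amplify}. With probability $0.98$, it has $n\,\poly$ columns, $(FF^T)^{-1}\le\poly\cdot A$, and $\tr(F^TAF)\le n\,\poly$ by Lemma \ref{lem:upper}(ii).

Form $F^TAF$ in $n^2\poly$ operations. Replace each nonzero column $f$ of $F$ by $m=\lceil f^TAf\rceil$ copies of $f/\sqrt m$. This preserves $FF^T$ and leaves $N\le n\,\poly$ columns, each of $A$-norm at most $1$. The matrix $H$ is now explicit, so it has an MVM of cost $\Oh(N^2)$. Finish as in Theorem \ref{th:main}.
\end{proof}

\begin{rem}
Interpolation ($\beta=0$) with a kernel of finite order is also covered. If the points are at distance at least $\Delta$ from each other, Gershgorin's theorem gives $G_t\ge\frac12I$ for $t\ge\ln(2n)/\Delta^2$. So $K\ge\beta_0I$ with $\beta_0=\frac12\mu([\ln(2n)/\Delta^2,\infty))$, and the preconditioner for $K+\beta_0I$ also works for $K$. At fixed bandwidth, $\log(1/\beta_0)=\Oh(\log(n+1/\Delta))$.
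\end{rem}

\subsection{Lower Bounds}
This subsection shows that the drop $J$ is not an artifact of the analysis. A large drop lets the kernel matrix imitate any Gram matrix of rank one tensors.

\begin{lemma}\label{lem:embed}
Fix integers $j,P\ge1$, on which all constants may depend. Let $B$ have $N'$ rows of the form $b_{e,1}\otimes\dots\otimes b_{e,j}$, with unit vectors $b_{e,i}\in\R^q$, and let $S=BB^T$. Let $\rho$ exceed a large constant, and suppose that $\rho^P\ge1/\beta$ and $J(\rho)\ge4$. Then there are $n=(2P)^jN'$ points in $\R^{jq}$, a number $h>0$, and matrices $U,V\in\R^{n\times N'}$ with at most one nonzero entry in each row, such that
\begin{equation}\label{eq:embed}
U^TV=I,\qquad hUSU^T\le A,\qquad V^TAV\le h(S+\theta I),\qquad \theta=\Oh\big(\norm S\rho^{2j}/J(\rho)\big).
\end{equation}
\end{lemma}
\begin{proof}
Dilating the points is equivalent to dilating $\mu$. So we may assume that $w(\rho^{-2})\ge\frac12J(\rho)w(\rho^{-1})$, which implies
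\begin{equation}\label{eq:mass}
\mu\big([\rho^{-2},\rho^{-1})\big)\ge\tfrac14J(\rho)\,w(\rho^{-1}).
\end{equation}
Let $\mathcal T=\{\pm1,\dots,\pm P\}$. A Vandermonde system gives weights $v_\tau=-v_{-\tau}$ with $\sum_{\tau\in\mathcal T}v_\tau f(\tau)=f'(0)$ for all polynomials $f$ of degree at most $2P$. The points are
\[
x_{e,\tau}=(\tau_1b_{e,1},\dots,\tau_jb_{e,j}),\qquad\tau\in\mathcal T^j.
\]

Put $f_m(\tau)=\sqrt{(2t)^m/m!}\ \tau^me^{-t\tau^2}$ for $\tau\in\mathcal T$. For a multi-index $\mathbf m\in\mathbb Z_{\ge0}^j$, let $f_{\mathbf m}=\bigotimes_if_{m_i}$, and let $S_{\mathbf m}$ have the entries $\prod_i\langle b_{e,i},b_{e',i}\rangle^{m_i}$. The exponential series gives
\begin{equation}\label{eq:series}
G_t=\sum_{\mathbf m}S_{\mathbf m}\otimes f_{\mathbf m}f_{\mathbf m}^T.
\end{equation}
All terms are positive semidefinite, and $S_{\mathbf 1}=S$. If all $m_i\ge1$, then $S_{\mathbf m}$ is the entrywise product of $S$ with a correlation matrix, so $\norm{S_{\mathbf m}}\le\norm S$.

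Let $c_m(t)=(v^Tf_m)^2$. It vanishes for even $m$, and $\sum_mc_m(t)\le\norm v_1^2$. For $t\le1$, expanding $e^{-t\tau^2}$ and using the exactness of $v$ gives $c_1(t)=2t(1+\Oh(t))$ and $\sum_{m\ge3}c_m(t)=\Oh(t^P)$. With $\mathbf v=v^{\otimes j}$ and $V=I\otimes\mathbf v$, it follows that
\[
V^TG_tV\le c_1(t)^jS+\Oh\big(\norm S\min(1,t^P)\big)I\qquad\text{for all }t>0.
\]
Let $h=\int c_1(t)^jd\mu$. We have $\int\min(1,t^P)d\mu\le\rho^{-P}+\mu([\rho^{-1},\infty))\le w(\rho^{-1})$, and $\norm S\ge1$. Hence $V^TAV\le hS+\Oh(\norm S\,w(\rho^{-1}))I$. Since $c_1(t)\ge t$ for $t\le1/\rho$, Eq.~\ref{eq:mass} gives $h\ge\frac14\rho^{-2j}J(\rho)w(\rho^{-1})$. This proves the bound on $V^TAV$.

Finally, let $u=h^{-1}\int(\mathbf v^Tf_{\mathbf 1})f_{\mathbf 1}\,d\mu$ and $U=I\otimes u$. Since $(\mathbf v^Tf_{\mathbf 1})^2=c_1^j$, we have $u^T\mathbf v=1$. The Cauchy--Schwarz inequality gives $huu^T\le\int f_{\mathbf 1}f_{\mathbf 1}^Td\mu$. Keeping only the term $\mathbf m=\mathbf 1$ in Eq.~\ref{eq:series} gives $hUSU^T\le K$.
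\end{proof}

\begin{theorem}\label{th:lower}
Fix $c,\eta>0$ and an integer $s\ge1$. There is an $\eta'>0$ such that the following holds for all large $N$, every kernel of the form of Eq.~\ref{eq:mix}, and every $\beta\in[N^{-c},1]$ for which $J_*=N^{-\eta}J(N^{\eta'})\ge1$.
\begin{enumerate}
\item[(a)] There are $n=\Theta(N)$ points in dimension at most $N^\eta$ on which $\bar\kappa(FF^T)\ge J_*$ for every $F$ of full row rank, provided that all but $N/4$ of its columns have at most $\sqrt N/4$ nonzero entries.
\item[(b)] Let $C$ be an $N\times N$ integer matrix with entries in $[-s,s]$, at most $s$ nonzero entries in each row and column, and $\norm{C^{-1}}\le\sqrt{J_*}$. There are $n=\Theta(N)$ explicit sparse points in dimension at most $N^\eta$, with an exact MVM of cost $\Oh(n\log n)$, that have the following property. Any system $Cx=b$ can be solved to relative error $\epsilon$ using $\Oh(\log(1/\epsilon))$ calls for a $\frac14$-solution of Eq.~\ref{eq:krr} on these points, and $\Oh(N\log(N/\epsilon))$ further operations.
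\end{enumerate}
\end{theorem}
\begin{proof}
Choose an even $j>2/\eta$, and put $\eta'=\eta/(4j)$, $\rho=N^{\eta'}$ and $P=\lceil c/\eta'\rceil$. In both parts we apply Lemma \ref{lem:embed} with $\norm S=\Oh(1)$, so that $\theta=\Oh(N^{-\eta/2}/J_*)$.

(a) Let $q$ be the least power of two with $N'=2q^j\ge N$. Let $B$ be the identity of order $q^j$ stacked on the $j$th Kronecker power of an orthogonal Hadamard matrix of order $q$. Then $\norm S=2$, the null space of $S$ has dimension $N'/2$, and the off-diagonal entries of $S$ have modulus at most $\sqrt{2/N}$. By Gershgorin's theorem, $z^TSz\ge\frac12\norm z^2$ whenever $z$ has at most $\sqrt N/4$ nonzero entries.

Scale $F$ so that $\lambda_{\min}(FF^TA)=1$, and let $z_f=U^Tf$ for each column $f$. Since $FF^T\ge A^{-1}\ge V(V^TAV)^{-1}V^T$, Eq.~\ref{eq:embed} gives
\[
\sum_fz_fz_f^T\ge h^{-1}(S+\theta I)^{-1}.
\]
Take the trace on the part of the null space of $S$ that is orthogonal to $z_f$ for all dense columns $f$. This subspace has dimension at least $N/4$, so the sparse columns satisfy $\sum_f\norm{z_f}^2\ge N/(4h\theta)$. If $f$ is sparse then so is $z_f$, and $f^TAf\ge hz_f^TSz_f\ge\frac h2\norm{z_f}^2$. Hence $\tr(F^TAF)\ge N/(8\theta)\ge nJ_*$.

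(b) Let $m=j/2$. Write the row indices $u$ and column indices $v$ as words of length $m$ over $\lceil N^{1/m}\rceil$ letters. Let $u_{\le i}$ be the word $u$ with all letters after the $i$th replaced by a blank. For each nonzero entry $C_{uv}$ and $0\le i\le m$, introduce unknowns indexed by the words $(u_{\le i},v)$ and $(u,v_{\le i})$ of length $j$. Equal words denote the same unknown. Impose the following equations for $1\le i\le m$, each distinct equation once:
\[
z(u_{\le i},v)=z(u_{\le i-1},v),\qquad
z(u,v_{\le i-1})=\sum_{v'}\lambda_{v'}z(u,v'),\qquad
z(u,v_{\le0})=b_u .
\]
The sum runs over the unknowns $(u,v')$ in which $v'$ extends $v_{\le i-1}$ by one letter. Its coefficients are $\lambda_{v'}=C_{uv'}$ if $i=m$, and $\lambda_{v'}=1$ otherwise.

The first two families form a circuit that copies the inputs $x_v=z(u_{\le0},v)$ and adds them up to $z(u,v_{\le0})=(Cx)_u$. Its depth, fan-in, fan-out and coefficients are bounded. So the system is square of order $\Theta(N)$, its block on the non-input unknowns is triangular with bounded inverse, and eliminating that block leaves $C$. The words in any one equation differ in a single position. Therefore every row is a rank one tensor in $(\R^q)^{\otimes j}$, where $q=\lceil N^{1/m}\rceil+1$ and unused words give zero columns.

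Normalize the rows, and call the system $Bz=g$. Then $\norm S=\Oh(1)$ and $\lambda_{\min}(S)=\Omega(1/J_*)\ge16\theta$. If $S\zeta=g$, then $z=B^T\zeta$ contains $x$, and $\norm{\zeta}_S=\norm z=\Oh(\norm x)$. So it suffices to solve systems in $S$ to relative error $\Oh(\epsilon)$ in the $S$-norm. By iterative refinement, $\Oh(\log(1/\epsilon))$ solves with relative error $\frac12$ achieve this.

Given any $g=S\zeta$, let $\alpha^*=A^{-1}(hUg)$, and let $\alpha$ be a $\frac14$-solution for the labels $hUg$. By Eq.~\ref{eq:embed}, $\sqrt h\,\norm{U^T\alpha'}_S\le\norm{\alpha'}_A$ for all $\alpha'$. Thus $\norm{\alpha^*}_A^2=h(U^T\alpha^*)^TS\zeta$ implies $\norm{\alpha^*}_A\le\sqrt h\norm\zeta_S$. Next,
\[
\norm{\alpha^*-V\zeta}_A^2=\norm{\alpha^*}_A^2-2h\norm\zeta_S^2+\norm{V\zeta}_A^2\le h\theta\norm\zeta^2\le\frac h{16}\norm\zeta_S^2 .
\]
Therefore $\norm{U^T\alpha-\zeta}_S\le h^{-1/2}\norm{\alpha-V\zeta}_A\le\frac12\norm\zeta_S$, as required.

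It remains to give the MVM. Each point has $\Oh(1)$ nonzero coordinates, and there are $\Oh(1)$ possible lists of their values. Fix the lists of two points. The kernel value then depends only on the $\Oh(1)$ Boolean variables that record which nonzero positions of the two points coincide. Expand it as a multilinear polynomial in these variables, assigning the value zero to impossible patterns. Each monomial tests whether two tuples of positions are equal, so its matrix is applied by sorting and summing. On any subset of $n'$ points this takes $\Oh(n'\log n)$ operations.
\end{proof}

\begin{rem}\label{rem:sharp}
Fix a kernel with $\gamma>0$, a constant $c\in(0,1]$ and a small $\eta>0$, and let $N=\lceil\beta^{-1/c}\rceil$. By Definition \ref{def:index}, $J_*\ge\beta^{-\gamma}N^{-2\eta}$ along a sequence $\beta\to0$. Part (a) thus shows that the exponent $\gamma$ in the average condition number of Corollary \ref{cor:index} is optimal for sparse frames. For part (b), put $\kappa=\beta^{-\gamma/2}N^{-\eta}$. A KRR solver of cost $T\beta^{-\gamma'/2}$ with $\gamma'<\gamma$, in any fixed polynomial dimension, would solve all the sparse systems in (b) of these sizes with $\norm{C^{-1}}\le\kappa$ polynomially faster than $N\kappa$. That is the bound for CG on the normal equations, whose iteration count is optimal among black-box methods for general systems \cite{dem}. Part (b) is a reduction, and not an unconditional lower bound on running time.
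\end{rem}

\section{Conclusions}
For radial kernels in dimension $n^{o(1)}$, with polynomially bounded $1/\beta$ and a fast product for submatrices, we bounded the gap between solving and multiplying by $\beta^{-\gamma/2}n^{o(1)}$. The index $\gamma$ is read off the kernel alone, and the same index appears in the lower bounds. The hybrid approach of \cite{shabat} can therefore be carried out on arbitrary data for every Mat\'ern kernel, once the anchor points are replaced by sparse combinations of points with vanishing moments. Infinite smoothness, which makes low rank preconditioners effective in low dimension, gives the largest possible index in high dimension.

We do not know whether the subpolynomial factor in Corollary \ref{cor:matern} can be made polynomial in $d$ and $\log(n/\beta)$, as it is in Theorem \ref{th:dense}. Stability in finite precision and a practical version of the frame also remain open.

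\end{document}
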